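# Source-Space Guidance Can Be as Slow as Rejection Sampling, Even with an Exact Flow Map and a Linear Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Source-space guidance steers a flow-based generative model by searching over its seeds. Source Parallel Tempering (SPT) is a recent example, with a guarantee of geometric convergence at an unspecified rate. We determine how fast any such method can be in the worst case. We construct finitely supported data distributions in the plane for which guidance by a known linear reward, at inverse temperature $\beta$, requires $\Omega(e^\beta)$ calls to the exact seed-to-sample map. The algorithm may choose arbitrary real seeds adaptively. Rejection sampling matches this bound on these instances, whereas $O(\beta^2)$ evaluations of the exact velocity field suffice. The planar instances have radius $e^{O(\beta)}$. If seeds have $P$ bits per coordinate, the same lower bound holds in dimension $O(\beta)$ with radius polynomial in $\beta$ and $P$. Larger instances show that $m$ samples require $\Omega(me^\beta)$ calls. The proof encodes a set in the data so that one call to the flow map reveals at most one membership bit.

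## 1. Introduction

A flow-based generative model (GM) carries a Gaussian seed $z$ to a sample $T(z)\sim p$ by integrating a velocity field. Test-time guidance uses the same model to sample the reward-tilted distribution

$$\tilde p(x)\propto p(x)\exp(\beta R(x)).\tag{1}$$

Source-space methods [1; 2; 3] leave the dynamics alone and change the seed. In particular, Wang, Keller, Transue, Brown, Strohmer and Wang [1] run parallel tempering on the seed, and prove geometric convergence with some rate $\rho<1$. For a reward in $[0,1]$, rejection sampling needs at most $e^\beta$ calls to $T$ on average. Their bound does not say whether tempering, or any other use of $T$, can guarantee better.

If $R\circ T$ is an arbitrary function, a hidden spike rules this out. Exact flow maps, however, are far from arbitrary, and they offer an algorithm two extra tools. First, a seed placed far along the reward direction drives its trajectory through the linear tilts of $p$, so rare high-reward modes pull on it. Second, every mode influences every trajectory, and bisection measures exponentially small influences in few calls. Linear rewards are also known to be tractable when the velocity field is available [4]. One might therefore expect them to be tractable in source space.

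### 1.1. Our Contribution

We show that they are not, for finitely supported data.

- **A tight lower bound.** Every algorithm that accesses the model through the exact map $T$ needs $\Omega(me^\beta)$ calls to produce $m$ guided samples in the worst case (Theorem 3.2). The reward is one coordinate, either linear or clipped to $[0,1]$. On the hard instances, rejection sampling is optimal up to a constant factor.
- **A separation between seeds and velocities.** For one sample from the planar instances, whose radius is $e^{O(\beta)}$, exact velocity access costs only $O(\beta^2)$ evaluations.
- **A locality theorem.** Both statements follow from a family of distributions indexed by subsets $S$ of a grid. At each fixed seed, with high probability over two random weight parameters, the flow map depends on a single bit of $S$ (Theorem 4.1).

### 1.2. Additional Related Works

Moitra, Risteski and Rohatgi [4] prove that linear tilts can be sampled efficiently from a score oracle; see also the tilted transport of Bruna and Han [5]. Our velocity upper bound combines their idea with the discretization argument of Benton et al. [6], and we claim no novelty for it.

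Vence-Nogueira [7] shows that sampling an arbitrary $G$-Lipschitz tilt of a Gaussian has dimension-free query complexity $\Theta(Ge^{G^2/8})$. He and Zhang [8] treat general smooth targets. Those lower bounds choose the potential freely within a regularity class. We impose no Lipschitz bound, but our potential must be a known linear function of an exact flow map, and the algorithm sees the entire output of that map. We know of no earlier lower bound under this constraint. Other work concerns unguided sampling from score queries [9] and cryptographic hardness of posterior sampling [10].

Two ingredients have precedents. Moment matching through Chebyshev polynomials is standard in statistical lower bounds [11]. That strong anisotropy makes a transport map nearly triangular is known for Brenier maps [12].

### 1.3. Organization

Section 2 recalls the flow map. Section 3 defines the query models and states the main result. Section 4 presents the hard instances, and Section 5 discusses limitations. Formal statements and proofs are in Appendix A.

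## 2. Background: Flow-based GMs

Let $X\sim p$ be bounded and let $Z\sim\mathcal N(0,I_d)$ be independent of it. Flow matching [13] with the interpolant $(1-t)Z+tX$ defines trajectories $x_t$. Under the substitution $s=t/(1-t)$ and $x_t=(1-t)u_s$, they solve

$$\dot u_s=v_s(u_s),\qquad v_s(u)=\mathbb E[X\mid sX+Z=u],\tag{2}$$

starting from the seed $z$. Evaluating $v_s$ is equivalent to evaluating the flow-matching velocity. For a Gaussian seed, $u_s$ has the law of $sX+Z$. The seed-to-sample map is

$$T(z)=\lim_{s\to\infty}u_s/s.$$

It is also the probability-flow map of a diffusion model, or the heat-flow map of [14].

Suppose $p$ is finitely supported. If $u/s$ lies in a small ball around an atom $x$, then $v_s(u)\to x$ uniformly as $s\to\infty$. Since $\frac{d}{ds}(u_s/s)=(v_s-u_s/s)/s$, a trajectory that is in this ball at a late enough time stays there and converges to $x$. Hence each atom has an open basin of seeds. The basins cover almost every seed, and $T$ pushes the Gaussian to $p$. On the remaining null set, our lower bound allows the oracle to return anything.

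## 3. Seed Queries and Velocity Queries

### 3.1. The Two Models

A *seed algorithm* may evaluate $T$. A *velocity algorithm* may evaluate $v_s(u)$ at any $s>0$ and $u$. Both are adaptive and randomized, know $R$ and $\beta$, and have unlimited computation. Their outputs need not be values of $T$.

We say that an algorithm *produces $m$ guided samples* if its outputs $\hat x^1,\dots,\hat x^m$ can be coupled with independent $x^1,\dots,x^m\sim\tilde p$ so that

$$\frac1m\sum_{i=1}^m\mathbb P\big(\|\hat x^i-x^i\|\le1\big)\ge\frac12.\tag{3}$$

For $m=1$, this follows from either total variation error at most $1/2$ or $W_2$ error at most $1/\sqrt2$.

We index coordinates from $0$ and consider the two rewards

$$R_{\rm lin}(x)=x_0,\qquad R_{\rm clip}(x)=\min\{1,\max\{0,x_0\}\}.$$

The second is bounded and Lipschitz, as required in [1, Assumption A.6]. For $R_{\rm clip}$, draw Gaussian seeds and accept $T(z)$ with probability $e^{\beta(R_{\rm clip}(T(z))-1)}$. Allowing $\lceil2e^\beta\rceil$ trials per sample achieves (3) for every $p$.

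With velocities, linear rewards are much cheaper.

**Proposition 3.1** (after [4; 6]). *If $p$ is supported in the ball of radius $D\ge2$ about the origin and $R$ is linear, a velocity algorithm produces $m$ guided samples with $O(md\log^2(dD))$ queries.*

### 3.2. The Cost of Using Only Seeds

The velocity field and the map $T$ determine the same distribution, which suggests the following question.

*Can a seed algorithm exploit a linear reward at all in the worst case?*

**Theorem 3.2** (Informal). *Let $\beta$ be large and let $R$ be $R_{\rm lin}$ or $R_{\rm clip}$. There are families of finitely supported distributions on which producing $m$ guided samples takes $\Theta(me^\beta)$ calls to the exact map $T$, in each of two settings:*

*(a) seeds are arbitrary real vectors, $d=2$, and the support has radius $(me^\beta)^{O(1)}$;*

*(b) seeds have $P$ bits per coordinate, $d=O(\beta+\log m)$, and the support has radius $(dP)^{O(1)}$.*

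The formal version is Theorem A.5. For $m=1$, Proposition 3.1 handles the linear reward with $O(\beta^2)$ queries in setting (a) and $O(\beta\log^2(\beta P))$ queries in setting (b).

*Remark* 3.3. (**Two dimensions are necessary for the clipped reward.**) If $d=1$, then $T$ is the monotone quantile map. Let $U$ be the Gaussian upper-tail probability of the seed. Its tilted density is proportional to a nonincreasing function $f:(0,1)\to[1,e^\beta]$. Query $f(2^{-j})$ for $1\le j\le\lceil\beta/\log2\rceil$, and bound $f$ by $e^\beta$ below the last point. This gives a step envelope of integral at most $2\int f+1\le3\int f$. The classical table method [15] therefore samples exactly with $O(\beta+m)$ expected calls.

## 4. The Hard Instances

### 4.1. Construction

Fix integers $n\ge1$, $J\ge4n$ and $B\ge\max\{J,B_0\}$, where $B_0$ is a large absolute constant. Put $d=n+1$ and

$$k=B^2,\qquad W=B^4,\qquad\Lambda=B^{16},\qquad L=B^{24},\qquad H=B^{27}.$$

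**1. Sites.** Let $Y=(J-1)L/2$, and let $\bar\nu$ be uniform on $\{-Y,-Y+L,\dots,Y\}$. A *site* is a point $y\in\mathbb R^n$ with all coordinates in this set. It is *interior* if no coordinate equals $\pm Y$. There are $N=(J-2)^n$ interior sites.

**2. Two reward profiles.** Lemma A.1 provides a finitely supported law $\bar\rho_0$ on $[-W,0]$ and a second law $\bar\rho_1$ with an additional atom of mass $1/8$ at $1$. Their moments agree up to degree $k$.

*Rationale:* The sites are so far apart that the flow chooses a site before it resolves the reward coordinate. During that period, the two profiles have almost the same effect on the velocity.

**3. Random weights.** Draw $\zeta$ uniformly from $[0,1/B]$ and, independently, $g$ uniformly from $[0,1]$. Set

$$\nu=(1-\zeta)\bar\nu+\zeta\delta_{-Y},\qquad\rho_b=(1-\zeta)\bar\rho_b+\zeta\delta_{-W}\quad(b=0,1).$$

*Rationale:* A small change of velocity affects the output only near the boundary of a basin. Random weights move these boundaries while leaving the atoms in place.

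**4. Two sinks.** Let $a_\pm=(\pm H,0,\dots,0)$. For a set $S$ of interior sites, let $p_S$ be the normalization of

$$\mu_S=\sum_y\nu^{\otimes n}(y)\,\rho_{\mathbf 1\{y\in S\}}\otimes\delta_y+e^{-\Lambda^2-g}(\delta_{a_+}+\delta_{a_-}).\tag{4}$$

We call $a_\pm$ the *sinks* and all other atoms *grid atoms*. The grid atoms $(1,y)$ with $y\in S$ are *marked*.

*Rationale:* A seed far along the reward axis does feel the marked atoms. A sink then captures its trajectory and erases the deflection. The sinks are too light to matter in (1).

### 4.2. Theoretical Analysis

Let $T_S$ be the exact flow map of $p_S$. Let $y^*(z)$ be the site whose $i$th coordinate is the $\nu$-quantile of $\Phi(z_i)$, where $\Phi$ is the standard normal distribution function. This site does not depend on $S$.

**Theorem 4.1** (Informal). *Fix any seed $z$. With probability at least $1-e^{-B/2}$ over $(\zeta,g)$, the output $T_S(z)$ depends on $S$ only through whether $y^*(z)\in S$.*

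There is no restriction on $\|z\|$. The failure probability is small enough for a union bound over an algorithm's entire decision tree, which reduces guidance to unstructured search.

**Corollary 4.2.** *On the family in Theorem 3.2(a) with $m=1$, SPT with $K+1$ chains and $t$ iterations can guarantee a guided sample only if $(K+1)(t+1)=\Omega(e^\beta)$. This holds for every temperature ladder, step-size schedule and swap rule.*

Indeed, SPT calls $T$ once per chain at initialization and once per chain in each iteration.

## 5. Concluding Remarks

Replacing a velocity field by its endpoint map can make guidance exponentially harder, even when both are exact. A guarantee that SPT outperforms rejection sampling must therefore use more than the accuracy of the model and the simplicity of the reward.

Our instances rely on atoms, which make $T$ non-invertible and its answers discrete. We prove no lower bound for smooth densities with a well-conditioned flow map. We also leave open whether arbitrary real seeds and polynomial radius can be handled together.

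# A. Proofs and Theoretical Analysis

## A.1. Preliminaries

Write $\eta=e^{-B}$. Inequalities between functions of $B$ are asserted for $B\ge B_0$. When the time is clear we write $u$ for the current position and $u_0,\dots,u_n$ for its coordinates.

Let $\phi=\Phi'$ and $\bar\Phi=1-\Phi$. We use the standard bounds

$$t\bar\Phi(t)\le\phi(t)\le(1+t_+)\bar\Phi(t),\qquad\phi\ge\tfrac12\Phi\bar\Phi,\qquad\bar\Phi(t+h)\le e^{-h^2/2}\bar\Phi(t)\quad(t,h\ge0),\tag{5}$$

where only the last requires $t\ge0$.

Let $w_x=\mu_S(\{x\})$. The velocity is the mean of the posterior, which is proportional to $w_xe^{-\|u-sx\|^2/2}$. The posterior log-odds of $x'$ against $x$ are

$$\log\frac{w_{x'}}{w_x}+s\langle u-sx,\,x'-x\rangle-\frac{s^2}2\|x'-x\|^2.\tag{6}$$

All atoms have norm at most $H$, so $\|u-z\|\le sH$ along a trajectory. Consequently, (6) lies within $3s^2H^2$ of

$$\log(w_{x'}/w_x)+s\langle z,x'-x\rangle.\tag{7}$$

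**Lemma A.1** (Reward profiles). *There are nodes $0=t_0>\dots>t_k=-W$ with gaps at least $1$, a law $\bar\rho_0$ on these nodes, and a law $\bar\rho_1$ on these nodes and the point $1$, with the following properties. Their moments agree up to degree $k$, each gives every node mass at least $1/(2k+2)$, and $\bar\rho_1(\{1\})=1/8$.*

*Proof.* Take $t_j=\frac W2(\cos(j\pi/k)-1)$. Since $W=k^2$, the gaps are at least $W\sin^2(\pi/2k)\ge1$. Let $\ell_j$ be the Lagrange basis for these nodes. The numbers $\ell_j(1)$ alternate in sign. Interpolating the Chebyshev polynomial $\mathsf T_k$ therefore gives

$$\sum_j|\ell_j(1)|=\mathsf T_k(1+2/k^2)\le\cosh2<4.$$

Define

$$\bar\rho_0=\sum_j\Big(\frac{|\ell_j(1)|}8+c\Big)\delta_{t_j},\qquad\bar\rho_1=\bar\rho_0+\frac18\Big(\delta_1-\sum_j\ell_j(1)\delta_{t_j}\Big),$$

where $c\ge1/(2k+2)$ normalizes $\bar\rho_0$. The difference annihilates all polynomials of degree at most $k$. $\square$

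We record some consequences of the parameter choices. We have $nY\le H/(8B)$, and grid atoms have norm at most $H/B$. Their weights are at least $e^{-B^2}$. The number of possible atoms is $(k+2)J^n+2\le e^{B^2}$. Every atom of $\nu$, $\rho_0$ and $\rho_1$ has mass at least $B^{-3}$.

**Lemma A.2** (One-dimensional flow). *Let $\bar u_s(z)$ solve (2) for a law with atoms $c_1<\dots<c_M$ in $[-H,H]$ and masses $m_l\ge B^{-3}$. Put $F_j=\sum_{l\le j}m_l$. Then $\partial_z\bar u_s\ge1$ everywhere.*

*Suppose also that $F_{j-1}<\Phi(z)<F_j$ and that $\Phi(z)$ is at distance at least $\eta$ from $F_1,\dots,F_{M-1}$. Put $r=\bar u_s(z)-sc_j$. Then:*

1. *$r\le\sqrt{2B}$ if $j<M$, and $r\ge-\sqrt{2B}$ if $j>1$. In all cases $|r|\le\max\{\sqrt{2B},|z|\}$.*
2. *$\partial_z\bar u_s(z)\le e^{2B}$ for $s\le1$.*

*Proof.* The spatial derivative of the velocity is $s$ times a variance, so $\partial_z\bar u_s\ge1$. The flow is thus the monotone transport, and

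$$\sum_lm_l\Phi(\bar u_s-sc_l)=\Phi(z).$$

If $j<M$, this gives $F_j\Phi(r)\le F_j-\eta$. Hence $\bar\Phi(r)\ge\eta$ and $r\le\sqrt{2B}$. If $j=M$, then $r$ is nonincreasing in $s$, so $r\le z$. The lower bounds are symmetric.

Differentiation gives $\partial_z\bar u_s=\phi(z)/\sum_lm_l\phi(\bar u_s-sc_l)$. If $|r|\le\sqrt{2B}$, this is at most $B^3e^B$. If $r>\sqrt{2B}$, then $j=M$, and the denominator is at least $r\bar\Phi(z)$ by (5). Since $|z|\le r+2sH$, the derivative is at most $(1+|z|)/r\le2+2sH$. The case $r<-\sqrt{2B}$ is symmetric. $\square$

**Lemma A.3** (Capture by a sink). *If a sink $a$ has posterior probability at least $0.9$ at some time along the trajectory from $z$, then $T_S(z)=a$.*

*Proof.* For another atom $x$, let $\lambda_x$ be the log-odds of $a$ against $x$, and let $G_x=\log(w_x/w_a)\ge0$. Differentiating (6) gives

$$\dot\lambda_x=\frac{\lambda_x+G_x}s+\frac s2\|a-x\|^2+s\langle v_s-a,a-x\rangle.$$

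While $a$ has posterior probability at least $0.9$, we have $\lambda_x>0$ and $\|v_s-a\|\le0.2H\le\|a-x\|/4$. Thus $\dot\lambda_x\ge s\|a-x\|^2/4$ for every $x$. The condition persists, all these log-odds diverge, and $v_s\to a$. $\square$

## A.2. Formal version of Theorem 4.1

**Theorem A.4.** *For every $z\in\mathbb R^d$ there is an event $E_z$, determined by $(\zeta,g)$ and of probability at least $1-e^{-B/2}$, on which the following holds. For every set $S$ of interior sites, $z$ lies in the basin of an atom of $p_S$, and this atom is a function of $z$, $\zeta$, $g$ and the bit $b=\mathbf 1\{y^*(z)\in S\}$.*

*Proof.* Write $y^*=y^*(z)$ and $z_\perp=(z_1,\dots,z_n)$.

We first require that $\Phi(z_0)$ be at distance at least $2\eta$ from every cumulative mass of $\rho_0$ and $\rho_1$ lying in $(0,1)$. We require the same of $\Phi(z_i)$ and $\nu$ for $1\le i\le n$. There are at most $3B^2$ such conditions. Each cumulative mass is affine in $\zeta$ with slope at least $B^{-3}$, and $\zeta$ has density $B$. So the requirement fails with probability at most $12B^6\eta$. Step 4 adds a requirement on $g$ that fails with probability at most $18\eta$. Together they define $E_z$.

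**Step 1: Seeds that are captured regardless of $S$.** Let $a$ be a sink with $\langle z,a\rangle=H|z_0|$. Define

$$\mathcal B=[-W,0]\times[-Y,Y]^n,\qquad\kappa=H|z_0|-\max_{x\in\mathcal B}\langle z,x\rangle.$$

Suppose $\kappa\ge10\Lambda H$. Every unmarked grid atom lies in $\mathcal B$. Every marked atom has the form $H^{-1}a_++(1-H^{-1})x'$ with $x'\in\mathcal B$, because its site is interior. It follows that $\langle z,a-x\rangle\ge\kappa/2$ for every atom $x\ne a$, including the other sink. At time $s=\Lambda/H$, (7) shows that the log-odds of $a$ against $x$ are at least

$$-\Lambda^2-1+5\Lambda^2-3\Lambda^2=\Lambda^2-1.$$

Lemma A.3 gives $T_S(z)=a$.

From now on assume $\kappa<10\Lambda H$. Put

$$\Theta=\max\{4\Lambda,\|z_\perp\|_\infty\},\qquad s_1=\frac1{5W\Theta},\qquad s_2=\frac\Lambda{30H},$$

so that $s_1<s_2<1$. The corners of $\mathcal B$ are atoms for every $S$. Comparing each sink with a corner that maximizes $\langle z,\cdot\rangle$, we obtain from (7) that

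$$\text{each sink has posterior probability at most }e^{-\Lambda^2/2}\text{ for }s\le s_2.\tag{8}$$

The bound on $\kappa$ also gives $|z_0|\le11\Lambda+\|z_\perp\|_\infty$. Hence $|u_0|\le4\Theta$ for $s\le s_2$.

**Step 2: Comparison with a product flow.** Let $\bar v_s$ and $\bar u_s(\cdot)$ be the velocity and flow of $\rho_b\otimes\nu^{\otimes n}$. This flow acts coordinatewise. By Lemma A.2, it sends $z$ to an atom $x^*=(t^*,y^*)$. That atom has the same weight in $\mu_S$, and it depends on $S$ only through $b$.

Pull the true trajectory back by setting $z(s)=\bar u_s^{-1}(u)$. Since $\bar u_s^{-1}$ is $1$-Lipschitz,

$$\|\dot z(s)\|\le\|v_s(u)-\bar v_s(u)\|.\tag{9}$$

In Steps 2 and 3 we work up to the first time that $\|z(s)-z\|=\eta$, and our estimates show that this time is not reached. Until then, Lemma A.2 applies to each coordinate of $z(s)$, with the same atom $x^*$. Let $\pi$ be the posterior of the site under the product law. Part 1 of that lemma gives

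$$\pi(y\ne y^*)\le2nJ\,e^{sL\sqrt{2B}-s^2L^2/2}\le e^{-s^2L^2/4}\qquad\text{if }sL\ge B.\tag{10}$$

Apart from the sinks, $\mu_S$ differs from the product law only at the sites in $\mathcal D=\{y:\mathbf 1\{y\in S\}\ne b\}$, and $y^*\notin\mathcal D$. Set

$$f(t)=e^{su_0t-s^2t^2/2},\qquad A=\frac{\big|\int f\,d(\rho_1-\rho_0)\big|+\big|\int tf\,d(\rho_1-\rho_0)\big|}{\int f\,d\rho_b}.$$

Relative to the normalizing constant of the product posterior, these sites change the total posterior mass by at most $A\pi(\mathcal D)$ and its first moment by at most $HA\pi(\mathcal D)$. Let $\alpha$ be the true posterior probability of the two sinks. Whenever $A\pi(\mathcal D)\le1/2$, we get

$$\|v_s(u)-\bar v_s(u)\|\le4H\big(A\pi(\mathcal D)+\alpha\big).\tag{11}$$

Let $\chi=Ws(|u_0|+sW)$. Then, with an absolute constant $C$,

$$A\le4We^{2\chi}\ \text{ always},\qquad A\le CW3^{-k}\ \text{ if }\chi\le1.\tag{12}$$

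The first bound holds because $|\log f|\le\chi$ on $[-W,W]$. For the second, $|f|\le e^5$ on the complex disc $|t|\le3W$. By Cauchy's estimates, the degree-$k$ Taylor polynomials of $f$ and $tf$ have error $O(W3^{-k})$ on $[-W,W]$. The measure $\rho_1-\rho_0$ annihilates these polynomials.

For $s\le s_2$ we have $\chi\le s/s_1$. The second bound in (12) therefore applies on $[0,s_1]$. On $[s_1,s_2]$ we claim that $\pi(\mathcal D)\le e^{-B^3s/s_1}$.

- If $\Theta=4\Lambda$, then $s_1L=B^4/20$, and the claim follows from (10).
- Otherwise $\Theta=|z_i|>4\Lambda$ for some $i\ge1$. Then $y_i^*=Y\operatorname{sign}(z_i)$, so $b=0$ and $\mathcal D=S$ contains only interior sites. The coordinate $u_i$ has the sign of $z_i$, and $|u_i|-sY\ge\Theta/2$. Hence $\pi(\mathcal D)\le2Je^{-sL\Theta/2}$. The claim follows because $s_1L\Theta=B^{20}/5$.

Combining these bounds with (8), (11) and (12) gives $\|v_s(u)-\bar v_s(u)\|\le e^{-B^2}$ on $[0,s_2]$. By (9) and Lemma A.2(2),

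$$\|z(s_2)-z\|\le e^{-B^2},\qquad\|u_{s_2}-\bar u_{s_2}(z)\|\le e^{-B^2/2}.\tag{13}$$

For the remaining steps put $r=u-sx^*$.

**Step 3: The case $|z_0|\le\Lambda/2$.** We continue the comparison for $s\ge s_2$. Since $u=\bar u_s(z(s))$, we have $|u_0|\le\Lambda/2+1+sW$. Thus $\chi\le s^2L^2/32$, and (10) and (12) give $A\pi(\mathcal D)\le e^{-s^2L^2/8}$.

Next, $|r_0|\le\Lambda/2+1+2sW$, and Lemma A.2(1) gives $-r_iy_i^*\le Y\sqrt{2B}$ for $i\ge1$. For either sink $a'$, write $\tau=s\|a'-x^*\|$. Then

$$\frac{\langle r,a'-x^*\rangle}{\|a'-x^*\|}\le\frac\Lambda2+2+\frac\tau{100}.$$

By (6), the log-odds of $a'$ against $x^*$ are at most $-\Lambda^2/2-\tau^2/5$.

The resulting bound on (11) has integral at most $e^{-B^2}$ over $[s_2,\infty)$. So $z(s)$ stays within $2e^{-B^2}$ of $z$ forever. By Lemma A.2(1), $r$ is bounded, and $T_S(z)=x^*$.

**Step 4: The case $|z_0|>\Lambda/2$.** Here $t^*$ is the extreme atom of $\rho_b$ on the side of $z_0$. We follow the trajectory from $s_2$ and *stop* when $\|r-r(s_2)\|=B$. If it never stops, then $T_S(z)=x^*$.

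*Only $x^*$ and $a$ matter until the stop.* During this period $\|r-z\|\le\Lambda/4$. Hence $r_0$ has the sign of $z_0$, and $\Lambda/4\le|r_0|\le4\Theta$. Lemma A.2(1), applied at time $s_2$, gives $r_i(y_i-y_i^*)\le2B|y_i-y_i^*|$ for every site $y$. We claim that every atom $x\notin\{x^*,a\}$ satisfies

$$s\langle r,x-x^*\rangle-\tfrac12s^2\|x-x^*\|^2\le-s\Lambda/4.\tag{14}$$

- If $x=(t,y^*)$, this follows from $r_0(t-t^*)\le-\Lambda/4$.
- If $x$ is the other sink, then $\langle r,x-x^*\rangle\le-H\Lambda/5+2BnY\le-\Lambda/4$.
- Let $x=(t,y)$ with $y\ne y^*$. Each differing site coordinate contributes at most $-s^2L^2/4$. The term $sr_0(t-t^*)$ is nonpositive unless $t=1$ and $t^*=0$. In that case $y$ is interior and the term is at most $4s\Theta$. If $\Theta=4\Lambda$, this is at most $s^2L^2/8$. If $\Theta=|z_i|>4\Lambda$, it is outweighed by $sr_i(y_i-y_i^*)\le-sL\Theta/2$. In every case the total is at most $-s^2L^2/8\le-s\Lambda/4$.

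By (6) and (14), these atoms have total posterior probability at most $e^{2B^2-s\Lambda/4}\le e^{-B^4s/s_2}$.

*The two-atom flow.* Define

$$\omega=\frac{a-x^*}{\|a-x^*\|},\quad\tau=s\|a-x^*\|,\quad\xi=\langle r,\omega\rangle,\quad G=\Lambda^2+g+\log w_{x^*}.$$

Let $\tau_2\in[0.03\Lambda,0.04\Lambda]$ correspond to $s_2$. The log-odds of $a$ against $x^*$ are $\lambda=-G+\tau\xi-\tau^2/2$. Until the stop,

$$\frac{dr}{d\tau}=\frac{e^\lambda}{1+e^\lambda}\,\omega+\mathrm{err},\qquad e^\lambda=\frac{\phi(\xi-\tau)}{e^G\phi(\xi)},\qquad\int\|\mathrm{err}\|\,d\tau\le e^{-B^2}.\tag{15}$$

By (8) and (14), $\lambda(\tau_2)\le0$. Thus $\xi(\tau_2)\le34\Lambda$, and $\xi\le35\Lambda$ until the stop.

Set $\bar\xi=\langle\bar u_{s_2}(z)-s_2x^*,\omega\rangle$. This number depends only on $(z,\zeta,b)$, and $|\xi(\tau_2)-\bar\xi|\le e^{-B^2/2}$ by (13).

If $\bar\xi\le\Lambda/2$, then $\lambda\le-\Lambda^2/2-\tau^2/5$ until the stop. By (15), $r$ moves by less than $1$. The trajectory never stops, and $T_S(z)=x^*$.

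Suppose instead that $\bar\xi>\Lambda/2$. Define

$$Q=e^G\bar\Phi(\xi)+\bar\Phi(\xi-\tau),\qquad\bar Q=e^G\bar\Phi(\bar\xi)+\bar\Phi(\bar\xi-\tau_2).$$

Without the error term, (15) conserves $Q$. By (5), $|\partial_\xi\log Q|\le36\Lambda$. Therefore $|\log(Q/\bar Q)|\le\eta/4$ until the stop.

For fixed $(z,\zeta,b)$ we have $\bar Q=c_1e^g+c_2$, with $c_1>0$ and $0\le c_2\le1/2$. So $|\bar Q-1|<2\eta$ has probability at most $9\eta$ over $g$. We exclude this event for each value of $b$ for which the present case arises. This is the remaining requirement in $E_z$, and it does not involve $S$.

If the trajectory stops, then (15) gives $\xi\ge\bar\xi+B-1$ at that time. By (5),

$$e^G\bar\Phi(\xi)\le e^{-(B-1)^2/2}\,\bar Q\le\eta^3Q\qquad\text{at the stop}.\tag{16}$$

There are now two possibilities.

- If $\bar Q\ge1+2\eta$, then $Q\ge1+\eta$. Hence $e^G\bar\Phi(\xi)\ge Q-1\ge\eta Q/2$, which is incompatible with (16). The trajectory never stops, and $T_S(z)=x^*$.
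- If $\bar Q\le1-2\eta$, then $Q\le1-\eta$. Hence $\Phi(\xi-\tau)\ge\eta$ and $\xi\ge\tau-\sqrt{2B}$, so the trajectory must stop. At that time, (5) and (16) give $\phi(\xi-\tau)\ge\eta Q/4$ and $e^G\phi(\xi)\le36\Lambda\eta^3Q$. Thus $e^\lambda\ge20$, and Lemma A.3 gives $T_S(z)=a$.

In all four steps, both the case distinction and the resulting atom depend only on $(z,\zeta,g,b)$. $\square$

## A.3. Formal version of Theorem 3.2

**Theorem A.5.** *There is an absolute constant $\beta_0$ such that the following holds for all $\beta\ge\beta_0$, integers $m\ge1$, and $R\in\{R_{\rm lin},R_{\rm clip}\}$. Choose the parameters in one of two ways.*

*(a) Take $n=1$, $J=\lceil me^\beta\rceil+2$ and $B=J^2$, and allow all seeds in $\mathbb R^2$.*

*(b) For an integer $P\ge1$, take $n=\lceil\beta+\log m\rceil$, $J=4n$ and $B=10dP$. Allow seeds from any prescribed set of at most $2^{Pd}$ points.*

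*Consider the family of distributions $p_S$ in (4), over all $\zeta$, $g$ and $S$ with $|S|=\lceil3200e^{-\beta}N\rceil$. They are supported in the ball of radius $B^{27}$. No seed algorithm making at most $10^{-5}me^\beta$ queries produces $m$ guided samples on every member. Rejection sampling does so with $m\lceil2e^\beta\rceil$ Gaussian seeds.*

*Proof.* In both settings $N\ge me^\beta$ and $B\ge\max\{J,\beta,B_0\}$.

*The target.* We have $(1-\zeta)^{n+1}\ge1/2$ and $N/J^n\ge1/2$. The marked atoms have equal weights, with total

$$\frac{(1-\zeta)^{n+1}|S|}{8J^n}\ge\frac{|S|}{32N}\ge100e^{-\beta}.$$

After multiplication by $e^{\beta R}$, their total is at least $100$. The other atoms contribute at most $1+2e^{\beta H-\Lambda^2}\le2$. For either reward, $\tilde p$ therefore puts mass at least $0.98$ uniformly on the marked atoms. In particular the two tilts are within $0.02$ in total variation, so the rejection sampler of Section 3.1 achieves (3) for both.

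Let $V$ be the number of distinct marked atoms within distance $1$ of some output. Among $m$ independent samples from $\tilde p$, the expected number that are unmarked or repeat an earlier marked sample is at most $0.02m+m^2/|S|\le0.03m$. Thus (3) implies

$$\mathbb EV\ge0.47m.\tag{17}$$

*The possible queries.* Suppose an algorithm makes $q\le10^{-5}me^\beta$ queries. Fix its random choices. Draw $(\zeta,g)$ as in Section 4.1, and independently draw $S$ uniformly among sets of the stated size.

In setting (a), all atoms belong to a fixed set of at most $J^6$ points. Let $\mathcal Z$ be the set of seeds that the algorithm can query after a sequence of answers from this set. Then $|\mathcal Z|\le J^{6q}\le e^{6J\log J}$. In setting (b), let $\mathcal Z$ be the prescribed set of seeds.

In both cases $\mathcal Z$ does not depend on $(\zeta,g,S)$, and $|\mathcal Z|e^{-B/2}\le0.01$. The event $E=\bigcap_{z\in\mathcal Z}E_z$ thus has probability at least $0.99$ and is independent of $S$.

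*Reduction to search.* Condition on $(\zeta,g)\in E$. By induction and Theorem A.4, every query lies in $\mathcal Z$ and can be answered using one membership query to $S$. Each output is within distance $1$ of at most one point of the form $(1,y)$, and we add a membership query for that site. Then $V$ is at most the number of distinct elements of $S$ found by $q+m$ membership queries.

For $\beta_0$ large, $q+m\le2\cdot10^{-5}me^\beta\le N/2$. Given the previous answers, a new site belongs to $S$ with probability at most $2|S|/N\le12800e^{-\beta}$. Since $V\le m$ outside $E$,

$$\mathbb EV\le0.256m+0.01m<0.3m.$$

Averaging over the algorithm's random choices shows that (17) fails for some member of the family. $\square$

In setting (b), the matching upper bound uses Gaussian seeds, so it applies to a prescribed seed set only when that set discretizes the Gaussian finely enough. The lower bound holds for every prescribed set.

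*Remark* A.6. Basins are open, so on $E$ the map $T_S$ is constant near every queried seed. The lower bound is therefore unchanged if the oracle also returns derivatives of $T_S$ wherever they exist.

## A.4. Velocity Upper Bound and Proof

*Proof of Proposition 3.1.* Write $\beta R(x)=\langle\ell,x\rangle$. The posterior mean for $\tilde p$ is $\tilde v_s(u)=v_s(u+\ell/s)$, so it costs one query.

For $X\sim\tilde p$ and an independent Brownian motion $\mathsf W$, the process $\mathsf Y_t=tX+\mathsf W_t$ is a diffusion with unit noise and drift $\tilde v_{\sqrt t}(\mathsf Y_t/\sqrt t)$. The drift is a martingale, since it equals $\mathbb E[X\mid\mathsf Y_{t'},\,t'\le t]$.

Put $t_0=1/(100D^2)$, $t_I=10d$ and $\mathcal L=\log(t_I/t_0)$. Choose a geometric grid between these times with ratio at most $1+h$, where $h=1/(100d(1+\mathcal L))$. It needs $I=O(d\mathcal L^2)$ steps. Run the Euler scheme on this grid, starting from $\mathcal N(0,t_0I_d)$.

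Let $M_i=\mathbb E\|X-\mathbb E[X\mid\mathsf Y_{t_i}]\|^2$, which is at most $d/t_i$. Girsanov's theorem, the martingale property and summation by parts bound the Kullback–Leibler divergence of the true process from the scheme by

$$\frac{t_0D^2}2+\frac h2\sum_{i<I}t_i(M_i-M_{i+1})\le\frac1{200}+\frac h2\,d(1+\mathcal L)=0.01.$$

By Pinsker's inequality, their endpoints can be coupled to agree with probability at least $0.9$. By Markov's inequality, $\|\mathsf Y_{t_I}/t_I-X\|\le1$ with probability at least $0.9$. Output the endpoint of the scheme divided by $t_I$, and repeat independently $m$ times. This achieves (3). $\square$
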